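# Hardness of Learning Obdds of Unknown Ordering under Nearly Unbiased Distributions, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered binary decision diagrams (obdds) can be learned with membership queries under every distribution if the variable ordering is supplied. We ask how close to uniform a distribution can be while the ordering remains indispensable. A distribution on $m$ bits has *bias* $\beta$ if each bit, given all the others, is 1 with probability within $\beta$ of $1/2$. For $\beta=O(\sqrt{\log m/m})$, learning reduces in polynomial time to the uniform case. Assuming pseudorandom generators of constant locality and polynomial stretch, we prove that for every other $\beta(m)$, no polynomial-time algorithm learns obdds of unknown ordering under all distributions of bias $\beta$. This holds for weak learning with membership queries, a known distribution, and arbitrary hypotheses. The same assumption rules out polynomial-time learning under the two-state Markov chain with any flip probability $m^{-1/2}\le p=o(1)$. Assuming instead pseudorandom functions in NC¹, constant-width obdds are hard at every positive constant bias. We do not settle the uniform case itself.

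## 1 Introduction

Gavaldà and Guijarro [9] showed that obdds are learnable in polynomial time from membership and equivalence queries when the variable ordering is given. By Angluin's simulation [1], they are then PAC-learnable with membership queries under every distribution. Their paper raises the problem of learning with respect to the best ordering, where the learner is only promised that some ordering yields a small obdd.

A worst-case answer would leave much of this problem open, since a negative result may rest on a distribution of very thin support. It is common to exclude such distributions by requiring every bit to stay unpredictable given the others [4, 17]. Under the uniform distribution there is also a concrete reason for hope. Restricting a polynomial-size obdd to a sufficiently large logarithmic number of variables gives a truth table that exhaustive search distinguishes from random, so these obdds do not compute pseudorandom functions.

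This note locates the bias at which the problem provably becomes hard. If the bias is $O(\sqrt{\log m/m})$, a standard change of measure reduces the problem to the uniform case (Theorem 4). Our main result shows that hardness starts exactly where that argument stops. Assume local pseudorandom generators with polynomial stretch. Then for every $c$ there is a $C$ such that obdds of size $m^3$ cannot be weakly learned in time $m^c$ under an explicit distribution of bias $C\sqrt{\log m/m}$ (Theorem 11). The learner may ask membership queries, know the distribution, and output any circuit.

For the class of all obdds, the easy side of this threshold is only a reduction: we do not know whether the uniform case takes polynomial time. For a subclass containing our hard targets it does, and there we obtain an "if and only if" (Corollary 13).

The distribution need not be designed for the proof. Under the same assumption, the symmetric two-state Markov chain with a small enough constant flip probability defeats time $m^c$ (Theorem 14). In the exact model of [9], slightly more than a logarithmic number of variables already rules out polynomial time (Corollary 15). Finally, pseudorandom functions in NC¹ give hardness for constant width at any positive constant bias (Theorem 16).

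The published negative results on this problem that we know of restrict the hypotheses or withhold membership queries. Finding a minimum obdd by queries is NP-hard [9], and so is approximating the best ordering within a constant factor [18]. Nakamura [15] learns width-2 obdds without the ordering and shows that proper equivalence queries alone do not suffice for width 3. Daniely and Vardi [8] use local generators to prove hardness of learning automata under the uniform distribution, without membership queries. Kharitonov [14] allows such queries under the uniform distribution, but treats classes that reread their input.

Several of our ingredients are borrowed. Making a computation read-once by copying variables goes back to [13]. Making membership queries useless by making the informative ones hard to forge is the idea of Angluin and Kharitonov [2]. Defeating each exponent with a separate choice of constants follows [8]. Secret permutations combined with error-correcting codes also appear in non-malleable coding [7].

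Our task is to let the variable ordering play the role of the signature key in [2]. The threshold leaves room for only $O(\log m)$ noisy bits, so the encoding must have constant rate. The obdd must also tolerate the noise without revealing its ordering to a learner who probes the limits of that tolerance.

## 2 Definitions

Logarithms are in base 2, $[a]=\{1,\dots,a\}$, and distance means Hamming distance. The number of variables is $m$.

An *obdd* is a branching program in which all paths test the variables in one common order, each variable at most once. Its *size* is its number of nodes. We describe obdds as procedures that read some of the variables in a fixed order, with transitions that may depend on the position. If there are at most $w$ states before each variable, the obdd has *width* $w$. Its size is then at most $2$ plus $w$ times the number of variables read. By "obdds of size $s$" we mean the functions having an obdd of size at most $s$ in *some* ordering.

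**Definition 1.** A distribution $D$ on $\{0,1\}^m$ has *bias* $\beta$ if it has full support and, for every $i$ and every assignment to the other variables, the conditional probability of $x_i=1$ lies in $[1/2-\beta,\,1/2+\beta]$.

For $\beta<1/2$, any mixture of product distributions with marginals in this interval has bias $\beta$, because its conditional probabilities are averages of those marginals.

Our learners receive labelled examples drawn from $D$ and may ask membership queries. A *PAC-learner* outputs, with probability at least $9/10$, a circuit of error at most $\varepsilon$ under $D$. It runs in polynomial time if its time is polynomial in $m$, $s$, and $1/\varepsilon$. The lower bounds apply to a much weaker task.

**Definition 2.** A *$(T,\gamma)$-predictor* for a class of functions under $D$ is a learner that takes at most $T$ steps and outputs a circuit $h$ such that, for every target $f$ in the class,
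$$\Pr[h(x)=f(x)]\ge 1/2+\gamma .$$
The probability is over the run and a fresh $x$ drawn from $D$. The learner may be nonuniform and may depend on $D$.

PAC-learners and weak learners give predictors. By [1], so do exact learners that ask equivalence queries with arbitrary circuits.

We use one of the following assumptions at a time. In both, security means that nonuniform polynomial-size circuits have negligible advantage.

- **Assumption L.** For some constant $d$ there is a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{n^2}$ in which every output bit depends on at most $d$ input bits.
- **Assumption N.** There is a family of pseudorandom functions in NC¹.

Composing a constant number of times shows that any stretch $n^{1+\Omega(1)}$ suffices for Assumption L. The assumption originates in Goldreich's candidate [10] and is one of those used in [12]. Assumption N follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [16].

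**Definition 3.** An *$(R,W)$-program* on $k$ symbols of $\ell$ bits makes $R$ passes over $z_1,\dots,z_k\in\{0,1\}^\ell$. It reads one whole symbol per step, has at most $W$ states between steps, and finally outputs a bit. Its transitions may depend on the step.

## 3 Learning under a Very Small Bias

The easy side of the threshold is a folklore argument, valid for any class of functions.

**Theorem 4.** *Let $\beta(m)=O(\sqrt{\log m/m})$. A class is PAC-learnable in polynomial time under all distributions of bias $\beta(m)$ if and only if it is so learnable under the uniform distribution $U$.*

*Proof.* One direction is immediate. For the other, let $D$ have bias $\beta\le C\sqrt{\log m/m}$. Given any prefix, the next bit is 1 with probability $1/2+b$ for some $|b|\le\beta$, and
$$(1/2+b)^2+(1/2-b)^2\le(1+4\beta^2)/2 .$$
By induction, $\sum_x D(x)^2\le 2^{-m}(1+4\beta^2)^m$. Hence, by Cauchy–Schwarz, every set $X$ satisfies
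$$D(X)\le e^{2\beta^2m}\sqrt{U(X)}\le m^{3C^2}\sqrt{U(X)} .$$
It suffices to run the uniform learner with accuracy $\varepsilon^2m^{-6C^2}$, producing its examples by membership queries. □

## 4 Hiding a Program in the Ordering

In this section we turn an $(R,W)$-program into an obdd. The input holds many copies of each bit, and the ordering secretly deals the copies to the $R$ passes. We show that a learner cannot make two passes see different symbols, and so gains nothing beyond black-box access to the program.

Fix the following:

- a linear code $E:\{0,1\}^\ell\to\{0,1\}^N$ of minimum distance $\Delta\ge1$, and $t=\lfloor\Delta/3\rfloor$;
- integers $R\ge2$ and $L,J\ge1$;
- a *block function* $B:\{0,1\}^g\to\{0,1\}$ with an obdd of width $w_0$.

A *table* is an array of $K=kNRL$ bits $v(i,u,q)$, where $i\in[k]$, $u\in[N]$, and $q\in[RL]$. The $RL$ entries with a given $(i,u)$ form a *column*. In the *clean table* of $z=(z_1,\dots,z_k)$, all entries of column $(i,u)$ equal $E(z_i)_u$. Distinct clean tables are at distance greater than $2t$.

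An input $x\in\{0,1\}^m$ contains a sequence of $J$ tables. Each of their entries is the value of $B$ on its own block of $g$ variables. The blocks are disjoint, and variables outside them are ignored.

**Definition 5.** Consider the first table of $x$ that is within distance $t$ of a clean table. If that clean table is the one of $z$, put $\mathrm{dec}(x)=z$. If there is no such table, put $\mathrm{dec}(x)=\bot$. A boolean function $F$ of $z$ is extended by $F(\bot)=0$.

A *secret* $\sigma$ consists of a bijection $\sigma_{i,u}:[R]\times[L]\to[RL]$ for each column. It partitions every table into $kRL$ *words* of $N$ bits. Word $(i,r,j)$ is
$$\big(v(i,u,\sigma_{i,u}(r,j))\big)_{u\in[N]} .$$

Given an $(R,W)$-program $P$, process a table as follows. Start $P$, and set a counter to 0. When pass $r$ asks for symbol $i$, read the words $(i,r,1),\dots,(i,r,L)$ and do the following.

1. Decode each word to the unique codeword within distance $t$. Reject the table if there is none.
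2. Add the distance between the word and its codeword to the counter. Reject the table if the counter exceeds $t$.
3. Reject the table unless the $L$ codewords are all equal. If they all equal $E(a)$, give $a$ to $P$.

Let $f_{P,\sigma}(x)$ be the output of $P$ on the first table of $x$ that is not rejected, and 0 if all are rejected.

It is essential that one counter serves all the words of a table. With a separate error limit for each word, a learner could test whether two entries lie in the same word by introducing errors. The total number of errors does not depend on $\sigma$.

**Fact 6.** *The function $f_{P,\sigma}$ has an obdd of width $W\,2^{N+\ell}(t+1)\,w_0+3$, in an ordering determined by $\sigma$.*

*Proof.* Each block is read once. The state consists of the state of $P$, the part of the current word read so far, the symbol obtained from the preceding words of the current step, the counter, and the state of $B$. Three more states record that the current table has been rejected, or that the output is already known to be 0 or 1. □

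Call a table a *forgery* for $\sigma$ if it is not rejected and, for some $i$, two passes receive different values of symbol $i$. This notion does not depend on $P$.

**Lemma 7.** *(i) If $P$ computes $F$ and no table of $x$ is a forgery for $\sigma$, then $f_{P,\sigma}(x)=F(\mathrm{dec}(x))$.*

*(ii) For every fixed $x$ and uniformly random $\sigma$, the probability that some table of $x$ is a forgery is at most*
$$\varphi=J\,k\,2^{N-(L-1)(\Delta-t)} .$$

*Proof.* For (i), suppose that a table $v$ is within distance $t$ of the clean table of $z$. Each word $(i,r,j)$ is decoded to $E(z_i)$, and the distances add up to at most $t$. So $v$ is not rejected, and every pass receives $z$.

Conversely, suppose that $v$ is neither rejected nor a forgery. Then all passes receive the same $z$. The final value of the counter is the distance from $v$ to the clean table of $z$, so this distance is at most $t$. Thus the procedure and $\mathrm{dec}$ select the same table and the same $z$.

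For (ii), fix a table $v$. Call column $(i,u)$ *split* if its set of ones is the union of some, but neither none nor all, of the $R$ sets $\sigma_{i,u}(\{r\}\times[L])$.

Suppose that $v$ is a forgery at symbol $i$. The codewords of two different passes disagree in at least $\Delta$ positions $u$. At most $t$ entries of the table differ from the corresponding bit of their decoded codeword. Therefore at least $\Delta-t$ of the columns $(i,u)$ are split.

The preimage under $\sigma_{i,u}$ of the set of ones of a column is a uniformly random set of the same size. The column can be split only if this size is $aL$ with $0<a<R$, and then it is split with probability
$$\binom Ra\Big/\binom{RL}{aL}\le\binom Ra^{1-L}\le2^{1-L}.$$
The first inequality follows by choosing $a$ elements from each of $L$ disjoint sets of size $R$. Different columns use independent bijections. A union bound over the $J$ tables, the $k$ symbols, and the at most $2^N$ sets of $\Delta-t$ columns completes the proof. □

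We can now state the reduction, which uses no assumption.

**Theorem 8.** *Let $\mathcal P$ be a distribution on $(R,W)$-programs. Suppose that under $D$ we have $\Pr[\mathrm{dec}(x)=\bot]\le\eta$, and $\Pr[\mathrm{dec}(x)=z]\le\mu$ for every $z$. If the functions $f_{P,\sigma}$ have a $(T,\gamma)$-predictor under $D$, then an oracle circuit of size polynomial in $T$, $m$, $w_0$, and $2^N$ distinguishes the function of a program drawn from $\mathcal P$ from a random function with advantage at least*
$$\gamma-(T+1)\varphi-T\mu-\eta .$$

*Proof.* Given an oracle $F$, run the predictor, labelling every example and every membership query $x$ by $F(\mathrm{dec}(x))$. Let $h$ be its output. Draw a fresh $x$ from $D$, and accept if $h(x)=F(\mathrm{dec}(x))$.

Suppose that $F$ is computed by $P$ drawn from $\mathcal P$. For the analysis only, draw an independent secret $\sigma$. The at most $T+1$ strings labelled in the simulation are independent of $\sigma$. By Lemma 7, with probability at least $1-(T+1)\varphi$ all their labels agree with $f_{P,\sigma}$. In that event the simulation coincides, step by step, with the true run on $f_{P,\sigma}$ that uses the same coins, examples, and test string. So we accept with probability at least $1/2+\gamma-(T+1)\varphi$.

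Now suppose that $F$ is random. The run inspects at most $T$ values of $F$, and the fresh $x$ is independent of the run. With probability at least $1-T\mu-\eta$, the value $\mathrm{dec}(x)$ is an argument that has not been inspected. Then $F(\mathrm{dec}(x))$ is a fair bit independent of $h(x)$. So we accept with probability at most $1/2+T\mu+\eta$.

The coins and the strings drawn from $D$ do not depend on $F$. By averaging, they can be fixed and built into the circuit without reducing the advantage. □

## 5 Negative Results

To reach the threshold, a table must have only $O(\log m)$ entries. We therefore need pseudorandom functions computed in a constant number of passes, with a number of states whose exponent does not grow with the security required. The tree construction of Goldreich, Goldwasser, and Micali [11], taken with large arity and constant depth, provides them. See [3] for related constructions from local generators.

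**Lemma 9.** *Under Assumption L, for every constant $k$ there is a constant $R\ge2$ with the following property. For $n=2^\ell$ there is a distribution on $(R,O(n))$-programs on $k$ symbols of $\ell$ bits whose function cannot be distinguished from a random one, except with negligible advantage, by oracle circuits of size polynomial in $n$.*

*Proof.* Assume $d\ge2$. Cut the output $G(y)$ into $n$ strings $G_a(y)\in\{0,1\}^n$, indexed by $a\in\{0,1\}^\ell$. For a random seed $y$, put $y_k=y$ and $y_{i-1}=G_{z_i}(y_i)$. Let $F_y(z)$ be the first bit of $y_0$.

The whole truth table of $F_y$ is produced by a tree of fewer than $n^k$ applications of $G$. Replace their outputs by random strings, one at a time and starting at the root. Consecutive hybrids are indistinguishable by the security of $G$, and there are polynomially many of them. Hence the truth table is pseudorandom.

Bit $p$ of $y_{i-1}$ is a function of $d$ bits of $y_i$. This function and the $d$ positions are determined by $p$ and $z_i$. Unfolding the definition expresses $F_y(z)$ as a $d$-ary tree of depth $k$ with seed bits at its $R=d^k$ leaves.

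Devote one pass to each leaf. The pass walks from the root to that leaf while reading $z_1,\dots,z_k$, and it holds the current position $p\in[n]$. It records the $k$ gate functions that it meets and the seed bit that it reaches; the seed is built into the transitions. All passes together record $R(k2^d+1)$ bits, which is a constant, and these bits determine the output. □

Given a positive integer $c$, we fix the following *parameters for $c$*. All statements about them are meant for large $n=2^\ell$.

- Put $k=26c+1$, and take the programs from Lemma 9.
- Put $N=\ell+\lfloor\ell/k\rfloor$. By the Gilbert–Varshamov bound there is a linear code $E$ with $\Delta\ge\delta\ell$, for a constant $\delta>0$ depending only on $k$.
- Take a constant $L\ge16$ with $(L-1)\delta/2\ge k+5$.

Then $K\le2kRL\ell$. Since $W=O(n)$ and $2^{N+\ell}\le n^3$, the width in Fact 6 is at most $n^5w_0$. This exponent is independent of $c$.

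**Lemma 10.** *Under Assumption L, take the parameters for $c$. Suppose that $J\le n^3$, that $m,w_0\le n^{13}$, and that $D$ satisfies the conditions of Theorem 8 with $\eta=\mu=2n^{-k}$. If $n$ is large enough, the functions $f_{P,\sigma}$ have no $(n^{13c},n^{-13c})$-predictor under $D$.*

*Proof.* Since $\Delta-t\ge\delta\ell/2$, we have $\varphi\le n^3\cdot k\cdot n^2\cdot n^{-k-5}=kn^{-k}$. The terms subtracted in Theorem 8 total $O(n^{13c-k})=O(n^{-13c-1})$. Predictors for infinitely many $n$ would thus give polynomial-size distinguishers with advantage at least $n^{-13c}/2$, contradicting Lemma 9. □

**Theorem 11.** *Under Assumption L, for every $c$ there is a constant $C$ such that the following holds for all large $m$. There is a distribution of bias $C\sqrt{\log m/m}$ under which obdds of size $m^3$ have no $(m^c,m^{-c})$-predictor.*

*Proof.* Let $n$ be the largest power of two with $n^{12}\le m$, so that $m\le n^{13}$ for large $m$. Take the parameters for $c$ and $J=1$. Let $g$ be the largest odd integer not exceeding $m/K$. The blocks are the first $K$ intervals of $g$ variables, and $B$ is majority. Then $w_0\le m$, and the targets have size at most $n^5m^2+2\le m^3$.

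Put $\beta=\sqrt{A/g}$, with a constant $A$ to be chosen. To draw $x$, first choose $z$ uniformly. Independently, set each variable of each block equal to the corresponding entry of the clean table of $z$ with probability $1/2+\beta$. The remaining variables are fair bits. This is a mixture of product distributions, and so it has bias $\beta$. Since $g\ge m/2K$,
$$\beta\le\sqrt{2AK/m}\le\sqrt{4AkRL}\cdot\sqrt{\log m/m}.$$

By Hoeffding's inequality, each entry of the table is wrong with probability at most $e^{-2A}$, independently of the others given $z$. As $t+1\ge\delta\ell/3$, more than $t$ entries are wrong with probability at most
$$2^Ke^{-2A(t+1)}\le\big(2^{2kRL}e^{-2A\delta/3}\big)^\ell .$$
Choose $A$ so that this is at most $n^{-k}$. Outside this event $\mathrm{dec}(x)$ is the chosen $z$. So we may take $\eta=\mu=2n^{-k}$, and Lemma 10 applies. □

**Corollary 12.** *Under Assumption L, if $\beta(m)$ is not $O(\sqrt{\log m/m})$, then no polynomial-time algorithm learns obdds of unknown ordering under all distributions of bias $\beta(m)$, even weakly.*

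*Proof.* For some $c$, such an algorithm gives $(m^c,m^{-c})$-predictors for obdds of size $m^3$. Take $C$ from Theorem 11. For infinitely many $m$ we have $\beta(m)\ge C\sqrt{\log m/m}$, a contradiction. □

Theorem 4 and Corollary 12 together cover every function $\beta(m)$. The ordering alone is responsible for the hardness: given $\sigma$, the algorithm of [9] learns the same targets in a polynomial time whose exponent does not depend on $c$.

For a subclass we can decide both sides. Let $\mathcal S$ consist of the obdds of size $m^3$ with the following property. For some $K\le m$, the function depends only on the majorities of the $K$ blocks defined in the proof of Theorem 11, and it accepts at most $2^{K/2}$ of the $2^K$ vectors of majorities.

**Corollary 13.** *Under Assumption L, the class $\mathcal S$ is PAC-learnable in polynomial time under all distributions of bias $\beta(m)$ if and only if $\beta(m)=O(\sqrt{\log m/m})$.*

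*Proof.* Under the uniform distribution the majorities are independent fair bits. If $2^{-K/2}\le\varepsilon/4$, the constant 0 has error at most $\varepsilon/4$. Otherwise $2^K<16/\varepsilon^2$ membership queries determine the target. The learner builds one candidate for each such small $K$, adds the constant 0, and selects among the candidates by sampling. Theorem 4 then gives the "if" part.

For the "only if" part, it is enough to check that the targets of Theorem 11 belong to $\mathcal S$. A table that is not rejected is determined by the $kR$ symbols given to the program and by a set of at most $t$ errors. There are at most $2^{kR\ell}\le2^{K/16}$ choices of symbols. Since $t\le K/96$, there are at most $2^{K/10}$ choices of errors. So fewer than $2^{K/2}$ tables are accepted. □

We turn to a distribution with no built-in code. Let $M_p$ be the Markov chain in which $x_1$ is a fair bit and each $x_{i+1}$ differs from $x_i$ with probability $p$, independently. For constant $p$ its correlations decay exponentially.

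**Theorem 14.** *Under Assumption L, for every $c$ there is a constant $p_0>0$ such that, for all large $m$ and all $p$ with $m^{-1/2}\le p\le p_0$, obdds of size $m$ have no $(m^c,m^{-c})$-predictor under $M_p$. In particular, if $m^{-1/2}\le p(m)=o(1)$, they cannot be weakly learned in polynomial time under $M_{p(m)}$.*

*Proof.* Choose $n$ as in Theorem 11 and take the parameters for $c$. Let $J=n^3$, let every block be a single variable, and put $p_0=1/(4kRL)$. The targets read $JK\le n^4$ variables, so their size is at most $n^9+2\le m$.

Place every column of every table on $RL$ consecutive variables, with gaps of $\lceil m^{3/5}\rceil$ variables between columns. There are at most $n^4\le m^{1/3}$ columns, so they fit.

The chain can be generated by drawing a fresh fair bit with probability $2p$ at each step, and copying the previous bit otherwise. Except with probability $\xi\le m\,e^{-2m^{1/10}}$, every gap contains a fresh bit. Conditioned on this event, the columns are independent copies of the chain on $RL$ variables. We work under this conditioning.

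All columns of a given table are constant with probability at least
$$(1-p)^K\ge2^{-2pK}\ge1/n .$$
Their values are then independent fair bits, and they form $k$ codewords with probability $2^{-k(N-\ell)}\ge1/n$. So each table is clean with probability at least $n^{-2}$. The tables are independent, and hence $\mathrm{dec}(x)=\bot$ with probability at most $e^{-n}$.

Adding the clean table of a fixed $z'$ modulo 2 to every table complements whole columns, so it preserves the distribution. Since $E$ is linear, it changes $\mathrm{dec}(x)=z$ into $z\oplus z'$. All $n^k$ values other than $\bot$ are therefore equally likely.

Removing the conditioning, we may take $\eta=e^{-n}+\xi$ and $\mu=n^{-k}+\xi$. Both are at most $2n^{-k}$ for large $m$, and Lemma 10 applies. □

In the exact model, an obdd of size $s$ on $O(\log s)$ variables is trivially learnable in time polynomial in $s$, by querying its truth table. This range of variables cannot be extended.

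**Corollary 15.** *Under Assumption L, for every $a$ there is a constant $C$ such that no algorithm learns, in time $s^a$, the obdds of size $s$ on at most $C\log s$ variables from membership and equivalence queries. This holds even if hypotheses are arbitrary circuits.*

*Proof.* By [1], such an algorithm yields $(s^c,1/4)$-predictors under every distribution, with $c$ depending only on $a$. Take the parameters for $c$, with $J=1$, single-variable blocks, and $m=K$. The targets have size at most $s=n^6$ and have at most $2kRL\log s$ variables. Let $D$ be uniform on the clean tables. Then $\eta=0$ and $\mu=n^{-k}$, so the predictors contradict Lemma 10. □

Finally, a bias that is any positive constant is enough for hardness at constant width. Majority is no longer available, so we recognize a biased coin by waiting for a long run, a device familiar from the coin problem [6].

**Theorem 16.** *Under Assumption N, for every constant $0<\beta<1/2$ there are distributions $D_m$ of bias $\beta$ with the following property. For every $c$ and all large $m$, obdds of width 103 have no $(m^c,m^{-c})$-predictor under $D_m$.*

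*Proof.* By Barrington's theorem [5], NC¹ functions have oblivious branching programs of width 5 and polynomial length. Spending one pass on each instruction, the pseudorandom functions on $k$ bits are computed by $(R,5)$-programs with $\ell=1$ and $R\ge2$ polynomial in $k$. Let $E$ be the identity, so that $N=\Delta=1$ and $t=0$. Put $L=k+1$ and $J=k$. Then $\varphi\le2k^22^{-k}$.

A block consists of $b2^b$ windows of $b$ variables each. The function $B$ returns the value of the first constant window, or the last variable of the block if no window is constant. Five states suffice: two for a decided value, and three for a current window that is so far all zeros, all ones, or neither. By Fact 6 the targets have width $5\cdot4\cdot5+3=103$.

Draw each table independently as in Theorem 11, with its own uniform $z$ and with the constant $\beta$. Unused variables are fair bits. The resulting distribution has bias $\beta$.

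Put $\rho=(1-2\beta)/(1+2\beta)$. The first constant window of a block has the wrong value with probability at most $\rho^b$. No window is constant with probability at most $(1-2^{-b})^{b2^b}\le e^{-b}$. Choose $b=O(\log k)$ so that $K(\rho^b+e^{-b})\le1/2$. Each table is then clean with probability at least $1/2$, so we may take $\eta=2^{-k}$.

Complementing all variables of a block complements $B$. Doing so for column $(i,1)$ of every table preserves the distribution and flips bit $i$ of $\mathrm{dec}(x)$. Thus we may take $\mu=2^{-k}$.

The number of variables needed is polynomial in $k$. Given $m$, use the largest $k$ that fits, so that $k\ge m^{\Omega(1)}$. All terms subtracted in Theorem 8 are then negligible. Predictors for infinitely many $m$ would contradict Assumption N. □
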